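# LEARNING BEHAVIORS OF AUTOMATA OVER FINITELY GENERATED COMMUTATIVE RINGS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergadano and Varricchio proved that automata with multiplicity in $\mathbb Q$ can be exactly identified in polynomial time from multiplicity and equivalence queries. Their theorem has since been extended to $\mathbb Z$, to $\mathbb Q[x]$, and to the rings of integers of number fields. We prove it for every finitely generated commutative ring $K$, with no restriction on Krull dimension or zero divisors, and with every guess an automaton over $K$ itself. The result also covers finitely generated commutative $\mathbb Q$-algebras, rings of rational series in commuting variables, and noncommutative algebras that are finite over any of these. When the number of variables is fixed, the ring may be part of the input. For a fixed ring and alphabet, $O(n/\log n)$ equivalence queries suffice for a target with $n$ states, and this is optimal.

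**Key words.** exact identification, multiplicity automata, multiplicity queries, equivalence queries, finitely generated rings, ascending chains of modules

**AMS subject classifications.** 68Q32, 68Q70, 13P10

## 1. Introduction.

Angluin [1] showed that deterministic automata can be learned in polynomial time from membership and equivalence queries. Bergadano and Varricchio [7] obtained the same conclusion for automata with multiplicity in $\mathbb Q$, using *multiplicity queries*, which return the value of the target on a given string. Beimel et al. [6] gave a faster algorithm for arbitrary fields, and Bisht, Bshouty, and Mazzawi [8] obtained nearly optimal query bounds.

Less is known when the multiplicities lie in a ring $K$ and the guesses must be automata over $K$. Melideo and Varricchio [15] treated rational series in one variable. Bshouty, Tamon, and Wilson [10] studied a related problem over commutative Artinian rings. Van Heerdt et al. [12] gave an algorithm for principal ideal domains, proving termination but no time bound. Buna-Marginean et al. [11] achieved polynomial time for $\mathbb Z$ and $\mathbb Q[x]$. Aristote et al. [2] did so for rings of integers of number fields; theirs is the closest earlier result.

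All these rings have Krull dimension at most one, and the restriction matters. Over $\mathbb Z$, a chain of modules above a given lattice of full rank has length at most the logarithm of its index. Over $\mathbb Z[x]$ there are arbitrarily long chains
$$(x)\subset(x,2^N)\subset(x,2^{N-1})\subset\cdots$$
above a single nonzero ideal. Hilbert's basis theorem ensures that an observation table eventually closes, but gives no polynomial bound. For a domain one can learn over the field of fractions, but the guesses then contain divisions and are not automata over $K$. With zero divisors there is no such field.

We show that $K$-automata can be exactly identified in deterministic polynomial time for **every finitely generated commutative ring** $K$, and for the larger class of rings defined in §2, which includes $\mathbb Q$ (Theorem 5.4). To our knowledge this is new already for $\mathbb Z[x]$ and $\mathbb Q[x,y]$. Every automaton over a commutative ring has its weights in some finitely generated subring. The number of multiplicity queries depends only logarithmically on the length of the counterexamples, and over a commutative domain $n+1$ equivalence queries suffice.

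The algorithm closes its table one level at a time and checks consistency at every level. Consistency forces the supports of the successive quotient modules to decrease, and we show that their dimension drops after polynomially many levels. This way of bounding a chain is due to Novikov and Yakovenko [16], who used it for polynomial ideals over a field. To apply it we need polynomial bounds on the multiplicities of all associated primes of a module over $\mathbb Z[x_1,\dots,x_d]$, including embedded primes and primes of positive characteristic. We derive these in §3 from degree bounds of Aschenbrenner [3]. The same bounds limit the number of counterexamples.

## 2. Multiplicity automata over rings.

Fix $d\ge0$ and put $R=\mathbb Z[x]=\mathbb Z[x_1,\dots,x_d]$. Polynomials are written densely, with coefficients in binary. The *size* of an object is the number of bits in its description. The size of a matrix is at least its number of rows and columns.

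DEFINITION 2.1. *A multiplicative set $U\subseteq R\setminus\{0\}$, with $1\in U$, is effective if a polynomial-time algorithm, given $f_1,\dots,f_q\in R$, either finds $g_i\in R$ with $\sum g_if_i\in U$ or reports that there are none.*

We fix an effective set $U$ and put $C=U^{-1}R$.

DEFINITION 2.2. *An admissible ring is an associative $C$-algebra $K$ with unit that is finitely generated as a $C$-module. A presentation of $K$ consists of module generators $b_1,\dots,b_t$, generators of the $C$-linear relations among them, and coordinates for $1$ and for the products $b_ib_j$.*

An element of $K$ is written as a vector in $R^t$ with a denominator in $U$. We use the following degree bounds. Parts (a) and (c) are Theorems B and A of [3], and part (b) is due to Hermann [13].

THEOREM 2.3. *There is a constant $\kappa=\kappa(d)$ with the following properties. Let $f_0,\dots,f_q\in R$ have degree at most $\Delta$, where $\Delta\ge2$.*

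(a) *The $R$-module of solutions of $\sum_{i\ge1}f_iy_i=0$ is generated by solutions of degree at most $\Delta^\kappa$.*

(b) *If $\sum_{i\ge1}f_iy_i=f_0$ is solvable in $\mathbb Q[x]$, it has a solution there of degree at most $\Delta^\kappa$.*

(c) *If this equation is solvable in $R$, and all coefficients have at most $\Delta$ bits, it has a solution in $R$ of degree at most $\Delta^\kappa$.*

Note that (a) and (b) place no restriction on the coefficients. We also use the fact that a solution of a linear system over $\mathbb Z$, and a basis of its homogeneous solutions, can be found in polynomial time [14].

These results give the main examples of admissible rings.

- The set $U=\{1\}$ is effective by (c). Hence every commutative ring with $d$ generators is admissible. With $d=0$ we obtain all finite rings and all orders in number fields.
- The set $U=\mathbb Z\setminus\{0\}$ is effective by (b). This gives every commutative $\mathbb Q$-algebra with $d$ generators, and $\mathbb Q$ itself.
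- The polynomials with nonzero constant term form an effective set, and so do those with constant term $1$: only the constant terms of the $f_i$ need be examined. Here $C$ is the ring of rational series in $d$ commuting variables over $\mathbb Q$ or over $\mathbb Z$, respectively.

Let $A$ be an alphabet with $k$ letters. A *$K$-automaton* with $n$ states consists of a row $\lambda\in K^{1\times n}$, a morphism $\mu:A^*\to K^{n\times n}$, and a column $\gamma\in K^{n\times1}$. Its *behavior* $S$ is given by
$$(S,w)=\lambda\mu(w)\gamma .$$
Right multiplication by $\mu(a)$ lifts to an $nt\times nt$ matrix over $C$, which we write as a matrix over $R$ divided by one element of $U$. Degrees, and logarithms of the sum of the absolute values of all coefficients, are subadditive in products of such matrices. Thus $\mu(w)$ and $(S,w)$ can be computed in polynomial time.

The learner is given $A$ and a presentation of $K$. The target is an unknown $K$-automaton $(\lambda,\mu,\gamma)$ with $n$ states and behavior $S$. We let $s$ be its size, including the alphabet and the presentation of $K$.

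A *multiplicity query* on $w$ returns $(S,w)$. Since ring elements have many descriptions, we assume that the answer has size bounded by a fixed polynomial in $s+|w|$, as it does under direct evaluation. An *equivalence query* submits a $K$-automaton. It is accepted if its behavior is $S$, and is otherwise answered by a string on which the two behaviors differ. We let $m\ge2$ bound the lengths of these counterexamples. The learner does not know $n$, $s$, or $m$.

The notation $\operatorname{poly}$ stands for a polynomial bound depending only on $d$, $U$, and the bound on the answers.

LEMMA 2.4. *Generators for the solutions of a homogeneous linear system over $R$ can be computed in polynomial time. Given a presentation of $K$ and rows $\rho,\rho_1,\dots,\rho_q$ over $K$, one can in polynomial time*

(i) *compute generators of the module of all $\beta\in K^q$ with $\sum\beta_i\rho_i=0$;*

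(ii) *find $\beta\in K^q$ with $\sum\beta_i\rho_i=\rho$, or report that there is none.*

*Proof.* Replace the system $\sum_jf_{ij}y_j=0$, $1\le i\le r$, by the single equation
$$\sum_j\Big(\sum_i f_{ij}\,\xi^i\zeta^{r-i}\Big)y_j=0$$
over $R[\xi,\zeta]$. Every solution of the system solves this equation. Conversely, setting $\xi=\zeta=0$ in a solution of the equation gives a solution of the system, as one sees from the terms of degree $r$ in $\xi,\zeta$. By Theorem 2.3(a) for $d+2$ variables, the solutions of the system are therefore generated by those of polynomially bounded degree. These form the integer kernel of a matrix of polynomial size, and we compute a basis of that kernel.

For (i), write $\beta_i=\sum_j y_{ij}b_j$. Introduce one more unknown for each defining relation of $K$ in each coordinate, and clear denominators. This gives a homogeneous system over $R$, whose solutions over $R$ generate its solutions over $C$.

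For (ii), treat $\sum\beta_i\rho_i=y_0\rho$ in the same way, with a scalar unknown $y_0$. The values of $y_0$ in solutions over $R$ form an ideal, for which we obtain generators. The required $\beta$ exists exactly when this ideal meets $U$. In that case the effectiveness of $U$ supplies a solution with $y_0\in U$, and we divide by $y_0$. □

The case $q=0$ of (ii) is a test for equality in $K$. We shall also need a standard bound on chains of lattices.

LEMMA 2.5. *Let $v_1,\dots,v_r\in\mathbb Z^N$ have Euclidean norm at most $B\ge2$. If none is an integer combination of its predecessors, then $r\le N(1+N\log_2B)$.*

*Proof.* The rank of the generated lattice increases at most $N$ times. Its covolume in its real span is always between $1$ and $B^N$. Each step that preserves the rank divides the covolume by at least two. □

## 3. Lengths of modules.

The ring $R$ has dimension $d+1$, and its localizations at primes are regular. Primes of $C$ correspond to primes of $R$ disjoint from $U$, with the same heights and local rings.

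We use Bézout's inequality in the following form [5, §3]. If $F$ is a field and $\mathfrak b\subseteq F[x]$ is generated in degree at most $\Delta\ge1$, then
$$\sum_{\mathfrak p\text{ minimal over }\mathfrak b}\operatorname{length}\,(F[x]/\mathfrak b)_{\mathfrak p}\le(d+1)\Delta^d. \tag{1}$$
We first extend it to integer coefficients.

LEMMA 3.1. *Let $\mathfrak a\subseteq R$ be generated by polynomials of degree at most $\Delta$ whose coefficients have at most $\Delta$ bits. Then the lengths of $(R/\mathfrak a)_{\mathfrak p}$, over all minimal primes $\mathfrak p$ of $\mathfrak a$, have sum at most $\operatorname{poly}(\Delta)$.*

*Proof.* Let $f_i$ be the generators, and put $\mathfrak a'=\mathfrak a\mathbb Q[x]\cap R$. We first find an integer $\delta\ne0$ of polynomial size with
$$\delta\mathfrak a'\subseteq\mathfrak a. \tag{2}$$
Since $\mathfrak a'$ is finitely generated, some integer $\delta_0\neq0$ has this property. Then $\mathfrak a'$ is the set of values of $y_0$ in the solutions of $\delta_0y_0=\sum f_iy_i$. By Theorem 2.3(a), it is generated in degree $\operatorname{poly}(\Delta)$, however large $\delta_0$ may be.

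By Theorem 2.3(b), these generators lie in the $\mathbb Q$-span of the products $x^\alpha f_i$ of degree at most $\operatorname{poly}(\Delta)$. Choose a basis of this span among the products, and let $\delta$ be a nonzero maximal minor of its coefficient matrix. (If $\mathfrak a=0$, take $\delta=1$.) Cramer's rule gives (2), and Hadamard's inequality gives $\log_2|\delta|\le\operatorname{poly}(\Delta)$.

The minimal primes that contain no prime number contribute at most $(d+1)\Delta^d$, by (1) over $\mathbb Q$.

Suppose that a minimal prime $\mathfrak p$ contains the prime number $\ell$. Then $\ell$ is nilpotent in $(R/\mathfrak a)_{\mathfrak p}$, so $\mathfrak a'\not\subseteq\mathfrak p$. By (2), $\delta$ vanishes in $(R/\mathfrak a)_{\mathfrak p}$. So does $\ell^{v_\ell}$, where $v_\ell$ is the exponent of $\ell$ in $\delta$. Filtering by powers of $\ell$, we obtain
$$\operatorname{length}(R/\mathfrak a)_{\mathfrak p}\le v_\ell\cdot\operatorname{length}\big(R/(\mathfrak a+\ell R)\big)_{\mathfrak p}.$$
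By (1) over $\mathbb F_\ell$, the minimal primes containing $\ell$ contribute at most $v_\ell(d+1)\Delta^d$. Finally, $\sum_\ell v_\ell\le\log_2|\delta|$. □

For a finitely generated module $M$ and a prime $\mathfrak p$, let $\Gamma_{\mathfrak p}(M)$ be the largest submodule of $M_{\mathfrak p}$ of finite length, and let $\tau_{\mathfrak p}(M)$ be its length. Thus $\tau_{\mathfrak p}(M)>0$ exactly when $\mathfrak p$ is an associated prime of $M$. If $\mathfrak p$ has height $\eta$, local duality over $R_{\mathfrak p}$ [9, §3.5] gives
$$\tau_{\mathfrak p}(M)=\operatorname{length}\operatorname{Ext}^{\eta}_{R_{\mathfrak p}}(M_{\mathfrak p},R_{\mathfrak p}). \tag{3}$$

THEOREM 3.2. *Let $M$ be the cokernel of a matrix over $R$ of size $\sigma$. Then*
$$\sum_{\mathfrak p}\tau_{\mathfrak p}(M)\le\operatorname{poly}(\sigma).$$
*Moreover, every associated prime of $M$ is minimal over an ideal generated by $\operatorname{poly}(\sigma)$ polynomials of size $\operatorname{poly}(\sigma)$.*

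*Proof.* The zero prime contributes at most $\sigma$ and is minimal over the zero ideal. Fix a height $\eta$ with $1\le\eta\le d+1$. Applying Lemma 2.4 at most $d$ times gives an exact sequence
$$F_\eta\xrightarrow{\ \varphi\ }F_{\eta-1}\to\cdots\to F_0\to M\to0$$
with free modules $F_i$ and matrices of size $\operatorname{poly}(\sigma)$. Let $r$ be the rank of $\varphi$, and let $\mathfrak a$ be the ideal of its $r\times r$ minors. Each minor has polynomial size. By Lemma 2.5, polynomially many of them generate $\mathfrak a$.

Let $\mathfrak p$ be an associated prime of height $\eta$. Since $R_{\mathfrak p}$ has global dimension $\eta$, the image of $\varphi_{\mathfrak p}$ is free of rank $r$. Hence $\varphi_{\mathfrak p}$ is a split surjection onto $R_{\mathfrak p}^r$ followed by an injection $\psi$. The maximal minors of $\psi$ generate $\mathfrak aR_{\mathfrak p}$.

The Ext module in (3) is the cokernel of the transpose of $\psi$. It has $r$ generators, and its zeroth Fitting ideal is $\mathfrak aR_{\mathfrak p}$. This ideal annihilates the module and defines its support. As the module is nonzero and of finite length, $\mathfrak p$ is minimal over $\mathfrak a$, and
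$$\tau_{\mathfrak p}(M)\le r\cdot\operatorname{length}(R/\mathfrak a)_{\mathfrak p}.$$
Sum over $\mathfrak p$ using Lemma 3.1, and then over $\eta$. □

Over a field, the progress of a learner is measured by linear independence. The following notion takes its place.

DEFINITION 3.3. *A sequence of columns $y_1,\dots,y_r\in K^{n\times1}$ is separated if, for each $j$, some row $z\in K^{1\times n}$ satisfies $zy_i=0$ for all $i<j$ and $zy_j\ne0$.*

THEOREM 3.4. *Let $K$ have a presentation of size $\sigma$. There is an integer $c(K)\le\operatorname{poly}(\sigma)$ such that, for every $n$, separated sequences in $K^{n\times1}$ have length at most $c(K)n$. For a commutative domain one may take $c(K)=1$.*

*Proof.* Over a commutative domain, a separated sequence is linearly independent over the field of fractions. In general we embed $K$ in an algebra of polynomially bounded length.

Clearing denominators in the presentation gives an $R$-module $M$, with a presentation of polynomial size, such that $U^{-1}M=K$. Fix an associated prime $\mathfrak p$ of $M$ disjoint from $U$. We claim that there is an ideal $I$ of $R$ such that $(M/IM)_{\mathfrak p}$ has length $\operatorname{poly}(\sigma)$ and $\Gamma_{\mathfrak p}(M)$ maps injectively into it.

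If $M_{\mathfrak p}$ has finite length, take $I=0$ and use Theorem 3.2. Otherwise, we find an element $f\in\mathfrak p$ of polynomial size outside every associated prime $\mathfrak q\subsetneq\mathfrak p$ of $M$. Let $g_0,\dots,g_q$ generate an ideal over which $\mathfrak p$ is minimal, as in Theorem 3.2. The polynomial $G(\theta)=\sum g_j\theta^j$ is nonzero modulo each such $\mathfrak q$. Consider the arguments
$$\theta=r_0+x_1^{r_1}+\cdots+x_d^{r_d},\qquad 1\le r_0,\dots,r_d\le D.$$
The domain $R/\mathfrak q$ is not a field. Hence either it has characteristic zero, or some $x_i$ is transcendental over its prime field. In either case, varying one suitable parameter $r_i$ gives $D$ different residues of $\theta$. At most a fraction $q/D$ of all choices therefore have $G(\theta)\in\mathfrak q$. By Theorem 3.2 there are polynomially many primes $\mathfrak q$, so a polynomially bounded $D$ leaves a choice $f=G(\theta)$ that avoids them all.

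Put $N=\tau_{\mathfrak p}(M)$. Then $f^N$ annihilates $\Gamma_{\mathfrak p}(M)$, and $f$ is not a zero divisor on $M_{\mathfrak p}/\Gamma_{\mathfrak p}(M)$. It follows that
$$\Gamma_{\mathfrak p}(M)\cap f^NM_{\mathfrak p}=0 .$$
Thus $\Gamma_{\mathfrak p}(M)$ embeds in $\Gamma_{\mathfrak p}(M/f^NM)$. The module $M/f^NM$ has a presentation of polynomial size, and its localization at $\mathfrak p$ has smaller dimension than $M_{\mathfrak p}$. After at most $d+1$ repetitions the localization has finite length, which is polynomially bounded by Theorem 3.2. This proves the claim.

Write $I(\mathfrak p)$ for the ideal obtained, and consider the ring homomorphism
$$K\longrightarrow\widetilde K=\prod_{\mathfrak p}K_{\mathfrak p}/I(\mathfrak p)K_{\mathfrak p},$$
where $\mathfrak p$ runs over the associated primes of the $C$-module $K$. It is injective. Indeed, a nonzero kernel would contain an element whose annihilator is one of these primes $\mathfrak p$. That element gives a nonzero member of $\Gamma_{\mathfrak p}(M)$, which survives in the corresponding factor.

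Let $c(K)$ be the length of $\widetilde K$ over $\widetilde C=\prod_{\mathfrak p}R_{\mathfrak p}$, which acts centrally. There are polynomially many factors, so $c(K)\le\operatorname{poly}(\sigma)$. In a separated sequence, no column lies in the $\widetilde C$-span of its predecessors. Since $\widetilde K^{n}$ has length $c(K)n$, the theorem follows. □

From now on $c=c(K)$. The primes and the algebra $\widetilde K$ occur only in the analysis. The learner never computes them.

## 4. Observation tables.

The next definition is that of [7], with coefficients in $K$ acting on the left.

DEFINITION 4.1. *A table is given by a finite set $P\subseteq A^*$ containing $\epsilon$ and a finite list $E$ of strings beginning with $\epsilon$. Put*
$$\operatorname{row}(u)=\big((S,ue)\big)_{e\in E}.$$
*Let $T_w$ be the matrix with rows $\operatorname{row}(pw)$, $p\in P$, and let $T=T_\epsilon$. The table is closed if every row of every $T_a$, $a\in A$, lies in the left $K$-span of the rows of $T$. It is consistent if $\beta T=0$ implies $\beta T_a=0$ for all $\beta\in K^{1\times P}$ and $a\in A$.*

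Let $X$ be the matrix with rows $\lambda\mu(p)$, and $Y$ the matrix with columns $\mu(e)\gamma$. Then $T_w=X\mu(w)Y$. We call $E$ *separated* if the columns of $Y$ after the first form a separated sequence.

The algorithm keeps $E$ separated. Also, each string it appends is a letter followed by an earlier member of $E$. By Theorem 3.4,
$$|E|\le cn+1,\qquad |e|\le cn\quad(e\in E). \tag{4}$$

LEMMA 4.2. *Let $E$ be separated. If $\beta T=0$ and the entry of $\beta T_a$ in column $e$ is nonzero, then $E$ remains separated when $ae$ is appended.*

*Proof.* The row $\beta X$ annihilates $Y$ but not $\mu(ae)\gamma$. □

From a closed table we build a *guess* with state set $P$. Choose matrices $\hat\mu(a)$ over $K$ with $T_a=\hat\mu(a)T$, using Lemma 2.4. Let $\hat\lambda$ be the unit row at $\epsilon$, and let $\hat\gamma$ be the column of $T$ indexed by $\epsilon$. Define
$$\operatorname{Err}(w)=T_w-\hat\mu(w)T,$$
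and call $w$ *bad* if $\operatorname{Err}(w)\ne0$. This can be tested with $|P||E|$ multiplicity queries.

No string of length at most one is bad. Every counterexample is bad, since the $(\epsilon,\epsilon)$ entry of $\operatorname{Err}(w)$ is $(S,w)-\hat\lambda\hat\mu(w)\hat\gamma$.

DEFINITION 4.3. *A factorization $w=w_1\cdots w_r$ of a bad string into nonempty blocks is critical if none of the strings $w_1\cdots w_iw_{j+1}\cdots w_r$, $0\le i<j\le r$, is bad.*

LEMMA 4.4. *Let $E$ be separated, let $w=w_1\cdots w_r$ be critical, and let $e$ index a nonzero column of $\operatorname{Err}(w)$. Put $v_j=w_{j+1}\cdots w_r$. Then $E$ remains separated when $v_{r-1}e,\dots,v_1e$ are appended in this order. In particular, $r\le cn+1$.*

*Proof.* Put $u_i=w_1\cdots w_i$ and $Z_i=X\mu(u_i)-\hat\mu(u_i)X$. Then
$$Z_i\,\mu(v_j)Y=T_{u_iv_j}-\hat\mu(u_i)T_{v_j}=\operatorname{Err}(u_iv_j)-\hat\mu(u_i)\operatorname{Err}(v_j).$$
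By criticality, the right side is zero for $1\le i<j\le r$, and equals $\operatorname{Err}(w)$ for $j=i\ge1$. Since $v_r=\epsilon$, some row of $Z_i$ annihilates $Y$ and all $\mu(v_je)\gamma$ with $j>i$, but not $\mu(v_ie)\gamma$. The last assertion follows from Theorem 3.4. □

## 5. The learning algorithm.

### 5.1. Closing a table.

Given a separated list $E$, set $P_0=\{\epsilon\}$ and perform the following steps for $i=0,1,\dots$.

1. Query the rows of $P_i\cup P_iA$. Compute generators of the relations among the rows of $P_i$, and test consistency on these generators. If the test fails, extend $E$ as in Lemma 4.2 and restart from $P_0$.
2. Set $P_{i+1}=P_i$. Examine the strings $u\in P_iA$ one at a time. Add $u$ to $P_{i+1}$ if its row is not in the left $K$-span of the rows already there.
3. If $P_{i+1}=P_i$, return the table $(P_i,E)$.

A returned table is closed and consistent. By (4) there are at most $cn$ restarts. We now study one run between restarts, during which $E$ is fixed.

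LEMMA 5.1. *Whenever $P_i$ is constructed, $|P_i|\le\operatorname{poly}(s+i)$.*

*Proof.* Lift $\lambda$ and the matrices $\mu(a)$ as in §2, with a common denominator $f\in U$. Then $\lambda\mu(u)$ is represented by $\nu(u)/f^{|u|+1}$, where $\nu(u)\in R^{nt}$ has size $\operatorname{poly}(s+|u|)$.

When $u$ is added, $\nu(u)$ is not an integer combination of the vectors $\nu(p)$ for the strings $p$ already present. Otherwise $\operatorname{row}(u)$ would be a $C$-linear combination of their rows. All strings in $P_i$ have length at most $i$, so the bound follows from Lemma 2.5 applied to the coefficient vectors of the $\nu(u)$. □

It remains to bound the number of levels.

THEOREM 5.2. *A run returns or restarts after at most $\operatorname{poly}(s)$ levels.*

*Proof.* Let $\Lambda_i\subseteq K^E$ be the left $K$-span of the rows of $P_i$, and put $\Lambda_{-1}=0$. These are finitely generated $C$-modules. Let $V_i$ be the support of $\Lambda_i/\Lambda_{i-1}$, that is, the set of primes of $C$ at which its localization is nonzero.

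The set $P_{i+1}$ is constructed only after $(P_i,E)$ has been found consistent. For each $a\in A$, the assignment $\operatorname{row}(p)\mapsto\operatorname{row}(pa)$ then extends to a well-defined linear map $\Lambda_i\to\Lambda_{i+1}$. This map sends $\Lambda_{i-1}$ into $\Lambda_i$. The images of these $k$ maps, together with $\Lambda_i$, generate $\Lambda_{i+1}$. We obtain a surjection
$$(\Lambda_i/\Lambda_{i-1})^k\longrightarrow\Lambda_{i+1}/\Lambda_i,$$
and therefore
$$V_{i+1}\subseteq V_i. \tag{5}$$

The $C$-module $K^E/\Lambda_{i-1}$ has $t|E|$ generators. Its relations are those of $K$ in each coordinate, together with the rows $b_j\operatorname{row}(p)$ for $p\in P_{i-1}$ (none when $i=0$). By (4) and Lemma 5.1, this presentation has size $\operatorname{poly}(s+i)$. Clearing denominators and applying Theorem 3.2, we find a polynomial $\pi$ with positive integer coefficients such that
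$$\tau_{\mathfrak p}(K^E/\Lambda_{i-1})\le\pi(s+i)\quad\text{for every prime }\mathfrak p\text{ of }C. \tag{6}$$

Let $\mathfrak p$ be a minimal element of $V_i$, and suppose that $\mathfrak p\in V_j$ for some level $j\ge i$. By (5), the support of $\Lambda_j/\Lambda_{i-1}$ is $V_i$. Hence $(\Lambda_j/\Lambda_{i-1})_{\mathfrak p}$ has finite length. It is a submodule of $(K^E/\Lambda_{i-1})_{\mathfrak p}$, so by (6) its length is at most $\pi(s+i)$. On the other hand, $\mathfrak p$ belongs to each of $V_i,\dots,V_j$, so its length is at least $j-i+1$.

Consequently, if the run reaches level $j=i+\pi(s+i)$, then $V_j$ contains no minimal element of $V_i$. Every prime in $V_j$ then strictly contains a prime in $V_i$.

Define $i_0=0$ and $i_{r+1}=i_r+\pi(s+i_r)$. By induction, if level $i_r$ is reached, all primes in $V_{i_r}$ have height at least $r$. No prime of $C$ has height greater than $d+1$. Thus $V_j$ is empty for $j=i_{d+2}$, if that level is reached. This means $\Lambda_j=\Lambda_{j-1}$, so $P_j=P_{j-1}$ and the procedure returns. Since $d$ is fixed, $i_{d+2}\le\operatorname{poly}(s)$. □

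### 5.2. Processing a counterexample.

Rivest and Schapire [17] used binary search to make the number of queries logarithmic in the length of a counterexample. We obtain the same dependence by deleting blocks.

LEMMA 5.3. *From a bad string $w$ one can find a bad string whose factorization into single letters is critical. This takes $O((cn+1)^3\log|w|)$ tests for badness, all on strings no longer than $w$.*

*Proof.* Start with $b=2$. Cut the current string $w$ into $r=\min(b,|w|)$ blocks whose lengths differ by at most one, and test all the deletions in Definition 4.3. If one is bad, replace $w$ by it and repeat. Otherwise the factorization is critical. In that case stop if $r=|w|$, and double $b$ and repeat if $r<|w|$.

By Lemma 4.4, doubling occurs only when $b\le cn+1$, so always $b\le2(cn+1)$. Each replacement removes at least $\lfloor|w|/r\rfloor\ge|w|/(2b)$ letters. There are thus $O((cn+1)\log|w|)$ iterations, each with $O((cn+1)^2)$ tests. □

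### 5.3. The algorithm.

The algorithm has an integer parameter $h\ge1$. Before asking an equivalence query, it looks for errors on all strings of length at most $h$. Trading membership queries for equivalence queries in this way goes back to Balcázar et al. [4]. The basic version has $h=1$.

> Set $E\leftarrow(\epsilon)$ and repeat:
>
> 1. Obtain a closed table by §5.1, and build its guess.
> 2. Search for a bad string of length at most $h$. If there is none, submit the guess. Stop if it is accepted; otherwise take the counterexample as the bad string.
> 3. Shorten the bad string by Lemma 5.3. Extend $E$ by Lemma 4.4, using single letters as blocks.

### 5.4. Complexity analysis.

We collect the bounds.

- By Lemmas 4.2 and 4.4, $E$ stays separated. Each appended string is a letter followed by an earlier member of $E$. Hence (4) holds throughout.
- A bad string has length at least two, so step 3 always extends $E$. Restarts and executions of step 3 together number at most $cn$. The algorithm therefore stops, and it does so only with an accepted guess.
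- When an equivalence query is asked, every bad string has length at least $h+1$. Each counterexample therefore adds at least $h$ strings to $E$, and there are at most $cn/h$ counterexamples.
- By Lemma 5.1 and Theorem 5.2, every table has $\operatorname{poly}(s)$ entries, all for strings of length $\operatorname{poly}(s)$. By Lemma 2.4, step 1 takes time $\operatorname{poly}(s)$. In particular, every guess has size $\operatorname{poly}(s)$.
- Step 2 makes at most $(k+1)^h$ tests for badness, and step 3 makes $O((cn+1)^3\log(m+h))$. Each test takes $\operatorname{poly}(s)$ multiplicity queries and time $\operatorname{poly}(s+m+h)$.

We have proved the main result.

THEOREM 5.4. *Fix $d$ and an effective set $U$. There is a deterministic algorithm which, given a presentation of an admissible ring $K$ and an integer $h\ge1$, exactly identifies the behavior of any $K$-automaton with $n$ states and size $s$. It uses*

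- *at most $c(K)n/h+1$ equivalence queries, each a $K$-automaton of size $\operatorname{poly}(s)$;*
- *at most $\operatorname{poly}(s)\big((k+1)^h+\log m\big)$ multiplicity queries;*
- *a number of bit operations polynomial in $s$, $m$, and $(k+1)^h$.*

*Here $c(K)\le\operatorname{poly}(s)$, and $c(K)=1$ for commutative domains.*

*In particular, taking $h=1$, automata over any finitely generated commutative ring or commutative $\mathbb Q$-algebra are exactly learnable in polynomial time, with guesses over the same ring.*

The main theorem of [7] is the case $d=0$, $K=\mathbb Q$.

## 6. The number of equivalence queries.

For deterministic automata and for fields, the number of equivalence queries needed by a polynomial learner is studied in [4] and [8]. We determine its order for every admissible ring. The lower bound is the usual adversary argument, included for completeness.

THEOREM 6.1. *Fix a nonzero admissible ring $K$ and an alphabet with at least two letters. Then $K$-automata can be learned in polynomial time with $O(n/\log n)$ equivalence queries. Every deterministic learner that makes polynomially many queries needs $\Omega(n/\log n)$ equivalence queries in the worst case.*

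*Proof.* The analysis in §5.4 allows $h$ to change between iterations. In step 2 take $h=1+\lfloor\log_2|E|\rfloor$. By (4), $(k+1)^h$ is polynomial in $n$. At most $\sqrt n$ counterexamples are received while $|E|\le\sqrt n$. Each later one adds at least $\frac12\log_2n$ strings to $E$, so there are at most $2cn/\log_2n$ of those.

For the lower bound, let $q=2^b$ and let $\alpha$ be an integer constant. For each $u\in\{0,1\}^b$ choose $z_u\in\{0,1\}^{\alpha b}$. Let $S$ be $1$ on the $q$ strings $uz_u$ and $0$ elsewhere. This behavior has an automaton with $n=O(\alpha q\log q)$ states and size $O(n^2)$. Choose $\alpha$ so that, for large $b$, the learner's query bound on these targets is less than $q^\alpha-1$.

The adversary answers a multiplicity query with $0$, unless the string has been disclosed as some $uz_u$. On an equivalence query, it picks a $u$ for which $z_u$ is undisclosed, and a string $uz$, $z\in\{0,1\}^{\alpha b}$, not mentioned so far. If the guess is nonzero on $uz$, it fixes $(S,uz)=0$. Otherwise it discloses $z_u=z$. In both cases it returns $uz$.

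As long as some $z_u$ is undisclosed, at least two targets agree with all the answers. Hence at least $q=\Omega(n/\log n)$ equivalence queries are needed. □

## 7. PAC-learnability and extensions.

Guesses can be evaluated, and their values compared with those of $S$, in polynomial time. Angluin's replacement of equivalence queries by random samples [1] therefore applies to Theorem 5.4.

COROLLARY 7.1. *For every admissible ring $K$, $K$-automata are PAC-learnable in polynomial time with multiplicity queries, and the hypotheses are $K$-automata.*

With $d=0$ and $U=\{1\}$, Theorem 5.4 gives a single polynomial algorithm for all rings specified by a multiplication table over $\mathbb Z$. These include the number rings of [2], nonmaximal orders, integral group rings of finite groups, and all finite rings. No integer or ideal has to be factored.

With $K$ the ring of rational series in $d$ commuting variables, the theorem applies to automata that read a string and write on $d$ one-letter output tapes. A multiplicity query then returns the generating function of the outputs. This extends the one-variable setting of [15] to any fixed number of such tapes.

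Two limitations remain. The degree of our polynomial bound grows rapidly with $d$. Also, the learned automaton has polynomial size but need not have close to the minimum number of states, whereas the algorithm of [2] comes within one state of the minimum over number rings. We leave open for which rings of higher dimension such a guarantee is possible in polynomial time.
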